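\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{littheorem}{Literature Theorem}[section]
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{The sharp accuracy of ADMM for non-convex Hessian shrinkage regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

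\begin{document}
\maketitle

\begin{abstract}
The $q$-shrinkage Hessian-Schatten (QSHS) regularizer applies a non-convex penalty to the singular values of the image Hessian. Ghulyani and Arigovindan minimize the resulting cost by ADMM. Their main theorem states that, for a large penalty parameter $\beta$, the iterates are bounded and all limit points are stationary. We determine what this algorithm achieves under their null-space hypothesis. The iterates are bounded as soon as $\beta$ exceeds the explicit weak convexity modulus $\mu$ of the regularizer, and their long-run root-mean-square stationarity error is $O(1/\beta)$. This order is optimal. We construct one MRI problem on which, for every $\beta\ge32\mu$, some run keeps an error of at least $c/\beta$ forever. Hence the stationarity assertion fails for general starting points. For non-decreasing penalties with bounded increments, it holds on all instances if and only if the penalties tend to infinity. If $\sum_k\beta_k^{-2}<\infty$, the entire sequence of images converges to one stationary point. No surjectivity, error bound, genericity or boundedness assumption is used.
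\end{abstract}

\section{Introduction}
Derivative-based regularization of images goes back to total variation \cite{rof}. The Hessian-Schatten norm \cite{hs} replaces the gradient by the singular values of the Hessian, and so avoids piecewise constant reconstructions. To reduce the blur caused by a convex penalty, Ghulyani and Arigovindan \cite{ga} combined it with the shrinkage penalty of Woodworth and Chartrand \cite{wc}. They solve the restoration problem by ADMM, and their Theorem~1 asserts boundedness of the iterates and stationarity of the limit points for large $\beta$.

Their proof invokes \cite{wyz}. That result needs the range of the matrix multiplying the \emph{smooth} block to contain the range of the other constraint matrix. In \cite{ga} the inclusion is verified in the opposite direction. The smooth block is multiplied by $u\mapsto(\cH u,u)$, where $\cH$ is the discrete Hessian, and this map is never onto. The behavior of the algorithm was therefore left open. Our contributions are:
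\begin{enumerate}
\item boundedness of the iterates for every penalty above an explicit threshold;
\item an $O(1/\beta)$ bound on the mean stationarity error, together with a bound at every limit point;
\item a matching lower bound on a single MRI problem, which shows that the gap in \cite{ga} cannot be closed by a better proof;
\item a necessary and sufficient condition on the penalties for stationarity of limit points, and a sufficient condition for convergence of the whole sequence.
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:form} recalls the model. Section~\ref{sec:rest} contains the algorithm, the related work and the statements of our theorems. Section~\ref{sec:test} specifies the MRI problem used for the lower bound. The proofs are collected in Section~\ref{sec:proofs}.

\section{Formulation}\label{sec:form}
\subsection{Forward model}
An image is a vector $u\in\mathbb R^N$ with pixels indexed by $r$. The measurement $m\in\mathbb C^N$ is a noisy version of $\cT u$, where $\cT$ is linear. In MRI, $\cT$ is a discrete Fourier transform followed by a sampling mask. The discrete Hessian is the linear map
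\[
[\cH u]_r=\begin{pmatrix}[D_{xx}u]_r&[D_{xy}u]_r\\ [D_{yx}u]_r&[D_{yy}u]_r\end{pmatrix}.
\]
All inner products are real, and matrices carry the Frobenius norm.

\subsection{Shrinkage penalty}
Fix $q\in(0,1)$ and a scale $\nu>0$. Define $g$ on $[0,\infty)$ by $g(0)=0$ and
\begin{equation}\label{eq:g}
g'(s_q(x))=(x/\nu)^{q-1},\qquad s_q(x)=x-\nu^{2-q}x^{q-1}\qquad(x\ge\nu).
\end{equation}
The proximal map of $\nu g(|\cdot|)$ is then the $q$-shrinkage of \cite{wc}. In \cite{ga} the scale $\nu$ equals the regularization weight, and the exponent $q-1$ is misprinted as $1-q$.

\subsection{The QSHS penalty}
For a $2\times2$ matrix $X$ with singular values $\sigma_1,\sigma_2$, put $f(X)=g(\sigma_1)+g(\sigma_2)$. The regularizer is $\rho\sum_rf([\cH u]_r)$, with weight $\rho>0$. Set
\[
\mu=\frac{\rho\,(1-q)}{\nu\,(2-q)} .
\]
Proposition~\ref{prop:f} shows that $\rho f$ is $\mu$-weakly convex, that is, $\rho f+\frac\mu2\|\cdot\|^2$ is convex.

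\section{Image restoration problem}\label{sec:rest}
Let $S\subset\mathbb R^N$ be non-empty, closed, convex and semialgebraic, for instance the non-negative orthant. The restoration cost is
\[
F(u)=\tfrac12\|\cT u-m\|^2+\rho\sum_rf([\cH u]_r)+I_S(u),
\]
where $I_S$ is the indicator function. We measure stationarity by
\[
\res(u)=\min\{\|u-p\|+\|\xi\|:\ \xi\in\partial F(p)\}.
\]
This function is $1$-Lipschitz and vanishes exactly at the stationary points. For $0<\tau\le1/(2\mu)$ it is comparable to $\|u-\prox_{\tau F}(u)\|$, the usual measure for weakly convex problems \cite{dd}. Indeed, $\prox_{\tau F}$ is $2$-Lipschitz, and $\xi\in\partial F(p)$ if and only if $p=\prox_{\tau F}(p+\tau\xi)$.

The algorithm of \cite{ga} introduces the constraints $H=\cH u$ and $v=u$, with multipliers $\hat H$ and $\hat u$. Write $\cA u=(\cH u,u)$, $z=(H,v)$ and $\lambda=(\hat H,\hat u)$. We let the penalty depend on the iteration; \cite{ga} takes $\beta_k\equiv\beta$.

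\medskip
\noindent\textbf{Step 1.} $v^{k+1}$ is the projection of $u^k+\hat u^k/\beta_k$ onto $S$.

\noindent\textbf{Step 2.} $[H^{k+1}]_r=\prox_{\rho f/\beta_k}([\cH u^k+\hat H^k/\beta_k]_r)$ for each $r$.

\noindent\textbf{Step 3.} $u^{k+1}$ minimizes $\frac12\|\cT u-m\|^2+\frac{\beta_k}2\|\cA u-z^{k+1}+\lambda^k/\beta_k\|^2$.

\noindent\textbf{Step 4.} $\lambda^{k+1}=\lambda^k+\beta_k(\cA u^{k+1}-z^{k+1})$.
\medskip

The cost $F$ does not change with $\beta_k$. For $\beta_k>\mu$, Step~2 has a unique solution. It sends a singular value $\sigma\le\rho/\beta_k$ to $0$, and a larger one to $s_q(x)$, where $s_q(x)+(\rho/\beta_k)(x/\nu)^{q-1}=\sigma$. For $\beta_k=\rho/\nu$ this is the closed-form shrinkage.

\subsection{Convergence guarantees}
The analyses of non-convex ADMM in \cite{lp,wyz,mei} control the multiplier through a smooth block, by a surjectivity or range condition that fails here. The closest work is by Lin, Yang, Chen and Ma \cite{lin}. They prove convergence for large fixed penalties without such a condition, assuming instead an error bound (graph subtransversality) at every KKT point. They also show that a H\"older version of this bound does not suffice, for the splitting that keeps the constraint in the first block. We assume no such bound, and we quantify what happens without it.

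Other guarantees are obtained by changing the algorithm. Yuan \cite{yuan} combines an increasing penalty with smoothing, for a surjective operator. Variable smoothing has complexity $O(\epsilon^{-3})$ for a smoothed criterion \cite{bw}, and Tao \cite{tao} proves whole-sequence convergence for methods of that type. For the measure $\res$, the order $\epsilon^{-3}$ is reached by specially designed minimax methods \cite{pzl}. Our results concern Steps 1--4 themselves.

\begin{theorem}\label{thm:main}
Assume $\ker\cT\cap\ker\cH=\{0\}$, and let
\begin{equation}\label{eq:sched}
\beta_0>\mu,\qquad 0\le\beta_{k+1}-\beta_k\le B\quad(k\ge0).
\end{equation}
Run Steps 1--4 from any $(u^0,\lambda^0)$. There are $C<\infty$ and $\vartheta\in[\frac12,1)$, depending only on the problem, on $B$, and on an upper bound for $\|u^0\|+\|\lambda^0\|+\beta_0\dist(u^0,S)$, with the following properties.
\begin{enumerate}
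\item[(i)] For $k\ge1$, $\|u^k\|+\|z^k\|+\|\lambda^k\|\le C$ and $\|\cA u^k-z^k\|\le C/\beta_k$.
\item[(ii)] For all $K<K'$,
\[
\sum_{K\le k<K'}\frac{\res(u^k)^2}{\beta_k}\le C\Big(1+\sum_{K\le k<K'}\frac1{\beta_k^3}\Big).
\]
In particular, a constant penalty $\beta$ gives
\[
\frac1K\sum_{k<K}\res(u^k)^2\le C\Big(\frac\beta K+\frac1{\beta^2}\Big).
\]
\item[(iii)] Every limit point $\bar u$ satisfies $\res(\bar u)\le C\beta_\infty^{-1/(2\vartheta)}$, where $\beta_\infty=\lim_k\beta_k$. If $\beta_\infty=\infty$, every limit point is stationary.
\item[(iv)] If $\sum_k\beta_k^{-2}<\infty$, then $u^k$ converges to a stationary point $u^\infty$, and $z^k\to\cA u^\infty$.
\end{enumerate}
\end{theorem}

Here $\vartheta$ is a {\L}ojasiewicz exponent of $F$ (Proposition~\ref{prop:loj}). Parts (i) and (ii) do not use that $S$ is semialgebraic. For $\beta_k=\beta_0(k+1)^{1/3}$, part (ii) on the range $[K/2,K)$ gives $\min_{k\le K}\res(u^k)=O(K^{-1/3})$. Part (iv) covers $\beta_k=\beta_0(k+1)^a$ for $\frac12<a\le1$.

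\begin{theorem}\label{thm:lower}
Fix any $q\in(0,1)$ and $\rho,\nu>0$. Let $\cT$, $\cH$ and $S$ be the MRI operator, the Hessian and the orthant of Section~\ref{sec:test}, for which $\ker\cT\cap\ker\cH=\{0\}$.
\begin{enumerate}
\item[(a)] There are a measurement $m$, a constant $c>0$ and a bounded set of starting points with $u^0\in S$, such that for every constant penalty $\beta\ge32\mu$ one of these starting points gives
\[
\res(u^k)\ge c/\beta\qquad\text{for all }k.
\]
\item[(b)] For every bounded non-decreasing sequence $(\beta_k)$ with $\beta_0\ge32\mu$, there are a measurement and a starting point for which $\inf_k\res(u^k)>0$.
\end{enumerate}
In both cases no limit point is stationary.
\end{theorem}

So the term $\beta^{-2}$ in Theorem~\ref{thm:main}(ii) is optimal even for one fixed problem. The two theorems also give the following characterization.

\begin{corollary}
Let $(\beta_k)$ satisfy \eqref{eq:sched} with $\beta_0\ge32\mu$. The limit points of Steps 1--4 are stationary for all problems with $\ker\cT\cap\ker\cH=\{0\}$ and all starting points if and only if $\beta_k\to\infty$.
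\end{corollary}

The starting point in Theorem~\ref{thm:lower}(a) depends on $\beta$. The theorem thus excludes any penalty threshold that is uniform over bounded sets of starting points, as the thresholds in \cite{wyz,lin} are. It makes no claim about one prescribed initialization. Also, we do not know whether the exponent $1/(2\vartheta)$ in Theorem~\ref{thm:main}(iii) can always be raised to $1$. By Theorem~\ref{thm:lower} it cannot be raised further.

\section{An MRI test problem}\label{sec:test}
This problem is treated analytically; no simulation enters the proofs. Images are periodic of size $n\times n$, where $n$ is any multiple of $8$, and $S$ is the non-negative orthant. With forward differences $D_x,D_y$, we take $D_{xx}=D_x^2$, $D_{yy}=D_y^2$ and $D_{xy}=D_{yx}=D_xD_y$. The operator $\cT$ is the Fourier transform, in any normalization, with only the four frequencies
\[
(\pm\pi/4,\,0),\qquad(\pm\pi/4,\,\pi)
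\]
removed. Since $\ker\cH$ consists of the constants, the null-space condition holds.

Let $a(j)$ be the $4$-periodic sequence $1,2,-1,-2$, starting at $j=0$. Define an $8$-periodic image by
\[
U(j,r_2)=\begin{cases}0,&r_2=0,1,4,5,\\ a(j),&r_2=2,3,\\ a(j+1),&r_2=6,7.\end{cases}
\]
With $a=a(j)$ and $a'=a(j+1)$, its Hessians on the rows $r_2=0,1,2,3$ are
\begin{equation}\label{eq:rows}
\begin{pmatrix}0&0\\0&a\end{pmatrix},\quad
\begin{pmatrix}0&a'-a\\a'-a&-a\end{pmatrix},\quad
\begin{pmatrix}-2a'&0\\0&-a\end{pmatrix},\quad
\begin{pmatrix}-2a'&a-a'\\a-a'&a\end{pmatrix}.
\end{equation}
Rows $4$ to $7$ repeat these with $j$ shifted by one. All eigenvalues are simple, and zero eigenvalues occur only on rows $0$ and $4$.

We will choose $m$ so that $u^*=M(U+3)$ is stationary, with $M$ large. Its multipliers form a square, and each of them gives the Lagrangian a direction of negative curvature. This geometry is inspired by Anitescu's degenerate nonlinear program \cite{an}. We show that ADMM can circle around $u^*$ forever at a distance of order $1/\beta$.

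\section{Theoretical results and proofs}\label{sec:proofs}
\subsection{Properties of the QSHS penalty}
\begin{proposition}\label{prop:f}
The function $g$ extends analytically to a neighborhood of $[0,\infty)$. It satisfies $g'(0)=1$, $0<g'\le1$ and $-\mu/\rho\le g''<0$. As $t\to\infty$, $g'(t)\sim(t/\nu)^{q-1}$ and $g''(t)=O(t^{q-2})$. The function $\rho f$ is Lipschitz and $\mu$-weakly convex, and
\begin{equation}\label{eq:euler}
\ip YX=\sigma_1g'(\sigma_1)+\sigma_2g'(\sigma_2)\qquad\text{for all }Y\in\partial f(X).
\end{equation}
The right side is non-negative and tends to infinity with $\|X\|$.
\end{proposition}
\begin{proof}
Put $w=(1-q)(x/\nu)^{q-2}\in(0,1-q]$. Then $s_q'(x)=1+w>0$, and \eqref{eq:g} gives $g''(s_q(x))=-w/(\nu(1+w))$. Since $s_q(x)\sim x$, the claims about $g$ follow. Singular values are Lipschitz, hence so is $f$.

The function $\rho g(|t|)+\mu t^2/2$ is even and convex. The sum of such a function over the singular values is a convex function of the matrix \cite{lewis}. Finally, $t\mapsto f(tX)$ is differentiable at $t=1$ and has $\ip YX$ as a subgradient there, which gives \eqref{eq:euler}.
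\end{proof}

\subsection{Properties of the restoration cost}
The cost $F$ is weakly convex, so $\partial F$ has a closed graph. Its first two terms are finite everywhere, so the sum and chain rules hold with equality. On a sublevel set of $F$, both $\cT u$ and $\cH u$ are bounded. Under the null-space condition $F$ therefore has a minimizer, as noted in \cite{ga}.

\begin{littheorem}[{\cite[Theorem 3.1]{bdl}}]\label{lit:bdl}
Let $F$ be subanalytic, with closed domain, and continuous on its domain. For each stationary point $\bar p$ there are $\vartheta\in[\frac12,1)$ and $C$ such that $|F(p)-F(\bar p)|^\vartheta\le C\|\xi\|$ for all $p$ near $\bar p$ and all $\xi\in\partial F(p)$.
\end{littheorem}

\begin{proposition}\label{prop:loj}
Consider a closed ball containing a minimizer of $F$. The set $\Sigma$ of values of $F$ at stationary points in the ball is finite. There are $\vartheta\in[\frac12,1)$ and $C$ such that $\dist(F(p),\Sigma)^\vartheta\le C\|\xi\|$ for all $p$ in the ball and all $\xi\in\partial F(p)$.
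\end{proposition}
\begin{proof}
Singular values are continuous and semialgebraic, and $g$ is analytic, so Literature Theorem~\ref{lit:bdl} applies. Cover the compact set of stationary points in the ball by finitely many of its neighborhoods, and take the largest exponent. Each neighborhood contributes one stationary value. On the rest of the ball's intersection with $S$, $F$ is bounded and $\|\xi\|$ is bounded away from zero.
\end{proof}

\subsection{Proof of convergence}
In this subsection $c$ and $C$ are positive constants with the dependence allowed in Theorem~\ref{thm:main}. Let $V$ be the range of $\cA$, let $P$ be the orthogonal projection onto $V$, and let $\Omega=\cA S$. Put
\[
G(H,v)=\rho\sum_rf([H]_r)+I_S(v),\qquad h(\cA u)=\tfrac12\|\cT u-m\|^2 .
\]
The function $G$ is $\mu$-weakly convex, and $h$ is a convex quadratic on $V$. Through $\cA$ we regard $F$ as the function $G+h$ on $V$, so that $\partial F=P\partial G+\nabla h$. This changes $\res$ only by bounded factors.

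Set $\alpha_k=1/\beta_k$, $x^k=\cA u^k$ and $y^{k+1}=\lambda^k+\beta_k(x^k-z^{k+1})$. Steps 1--4 give
\begin{equation}\label{eq:opt}
\begin{aligned}
y^{k+1}&\in\partial G(z^{k+1}),&P\lambda^{k+1}&=-\nabla h(x^{k+1}),\\
y^{k+1}&=\lambda^{k+1}-\beta_k(x^{k+1}-x^k),\qquad&z^{k+1}&=x^{k+1}-\alpha_k(\lambda^{k+1}-\lambda^k).
\end{aligned}
\end{equation}
For arbitrary $p,\ell$ in the space of $z$, define
\begin{align*}
\Psi_k(p,\ell)&=\|x^k-p\|^2+\alpha_k^2\|\lambda^k-\ell\|^2,\\
D_k^2&=\|x^{k+1}-x^k\|^2+\alpha_k^2\|\lambda^{k+1}-\lambda^k\|^2,\\
J_k(p,\ell)&=\ip{y^{k+1}-\ell}{z^{k+1}-p}-\ip{\lambda^{k+1}-\ell}{x^{k+1}-p}.
\end{align*}
We start from the standard energy inequality of convex ADMM \cite{boyd}, written so that convexity of $G$ is not needed.

\begin{lemma}\label{lem:basic}
If $P\lambda^k=-\nabla h(x^k)$, which holds for all $k\ge1$, then
\[
\Psi_{k+1}(p,\ell)+D_k^2+2\alpha_kJ_k(p,\ell)\le\Psi_k(p,\ell).
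\]
\end{lemma}
\begin{proof}
Write $\delta x=x^{k+1}-x^k$ and $\delta\lambda=\lambda^{k+1}-\lambda^k$. By \eqref{eq:opt},
\[
\alpha_kJ_k=-\ip{\delta x}{x^{k+1}-p}-\alpha_k^2\ip{\delta\lambda}{\lambda^{k+1}-\ell}+\alpha_k\ip{\delta x}{\delta\lambda}.
\]
The last term is non-positive because $\nabla h$ is monotone. Expand the first two terms into squares and use $\alpha_{k+1}\le\alpha_k$.
\end{proof}

\begin{lemma}\label{lem:bound}
For all $k$, $\|x^k\|+\|\lambda^k\|\le C$ and $D_k\le C\alpha_k$.
\end{lemma}
\begin{proof}
Let $y_H^k$ be the Hessian component of $y^k$. It is bounded by Proposition~\ref{prop:f}. The other component is normal to $S$ at $v^k$, and for $k=1$ its norm is at most $\beta_0\dist(u^0,S)+\|\hat u^0\|$. From $x^1-x^0=-\alpha_0(Py^1+\nabla h(x^1))$ and monotonicity of $\nabla h$, we get $\|x^1-x^0\|\le C\alpha_0$. Hence $\|\lambda^1\|\le C$ and $D_0+\dist(x^1,\Omega)\le C\alpha_0$.

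By \eqref{eq:opt},
\[
\hat H^{k+1}=y_H^{k+1}+\beta_k\cH(u^{k+1}-u^k),\qquad
\hat u^{k+1}=-\cT^*(\cT u^{k+1}-m)-\cH^*\hat H^{k+1}.
\]
Therefore
\begin{equation}\label{eq:lam}
\alpha_k\|\lambda^{k+1}\|\le C\big(D_k+\alpha_k+\alpha_k\|x^{k+1}\|\big).
\end{equation}
For $p\in\Omega$ with Hessian component $p_H$, the normal cone inequality and convexity of $h$ give
\begin{equation}\label{eq:J0}
J_k(p,0)\ge\ip{y_H^{k+1}}{H^{k+1}-p_H}+h(x^{k+1})-h(p).
\end{equation}

First fix $p\in\Omega$, and suppose $\Psi_{k+1}(p,0)>\Psi_k(p,0)$ for some $k\ge1$. Lemma~\ref{lem:basic}, \eqref{eq:J0} and \eqref{eq:euler} then bound $D_k$, $H^{k+1}$ and $\cT u^{k+1}$. Since $\|\cH u^{k+1}-H^{k+1}\|\le D_k$, the null-space condition bounds $u^{k+1}$. By \eqref{eq:lam}, $\Psi_{k+1}(p,0)\le C$. So $\Psi_{k+1}\le\max\{\Psi_k,C\}$ in every case, and $x^k$ is bounded.

Next let $p$ be the projection of $x^k$ onto $\Omega$, and put $\Upsilon_k=\dist(x^k,\Omega)^2+\alpha_k^2\|\lambda^k\|^2$. Now \eqref{eq:J0} gives $J_k(p,0)\ge-C(\sqrt{\Upsilon_k}+D_k)$, so
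\begin{equation}\label{eq:U}
\Upsilon_{k+1}+\tfrac12D_k^2\le\Upsilon_k+C\alpha_k\sqrt{\Upsilon_k}+C\alpha_k^2 .
\end{equation}
By \eqref{eq:lam} and $\|u^{k+1}-v^{k+1}\|\le D_k$, we also have $\Upsilon_{k+1}\le C_0(D_k^2+\alpha_k^2)$. Young's inequality yields
\[
\Big(1+\frac1{2C_0}\Big)\Upsilon_{k+1}\le\Big(1+\frac1{4C_0}\Big)\Upsilon_k+C\alpha_k^2 .
\]
Iterate this contraction, using $\Upsilon_1\le C\alpha_0^2$ and $\alpha_j\le(1+B(k-j)/\mu)\alpha_k$ for $j\le k$. The result is $\Upsilon_k\le C\alpha_k^2$. This bounds $\lambda^k$, and \eqref{eq:U} bounds $D_k$.
\end{proof}

This proves Theorem~\ref{thm:main}(i). It also shows that $\res(u^k)\le C$, and that $x^{k+1}$ and $z^{k+1}$ lie within $C\alpha_k$ of $x^k$.

Put $\tau=1/(8\mu+4B)$ and $\theta_k=\alpha_k/\tau$. Let $k_0$ be the first $k\ge1$ with $\theta_k\le1$. If there is none, (ii) and (iii) are trivial and (iv) is vacuous. Otherwise let $\bar z^{k_0}=\bar x^{k_0}$ be the projection of $x^{k_0}$ onto $\Omega$, and define
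\[
\bar z^{k+1}=(1-\theta_k)\bar z^k+\theta_kz^{k+1},\qquad
\bar x^{k+1}=(1-\theta_k)\bar x^k+\theta_kx^{k+1}.
\]
These averages serve only the analysis. Their advantage is that they violate the splitting constraint by $O(\alpha_k^2)$ rather than $O(\alpha_k)$. Define the bounded sequences
\[
d_k=\|x^k-\bar z^k\|,\qquad\Phi_k=G(\bar z^k)+h(\bar x^k),\qquad E_k=\Phi_k+\frac{\Psi_k(\bar z^k,0)}{2\tau}.
\]

\begin{lemma}\label{lem:descent}
There is a constant $C_1$ such that, for $k\ge k_0$,
\[
\omega_k:=E_k-E_{k+1}+C_1\alpha_k^3\ \ge\ c\,\theta_k(d_k^2+\alpha_k^2).
\]
Moreover $\|\bar z^k-\bar x^k\|\le C\alpha_k^2$.
\end{lemma}
\begin{proof}
Let $C_\lambda$ bound $\|\lambda^k\|$, and put $b^k=\tau(\bar z^k-\bar x^k)+\alpha_k^2\lambda^k$. By \eqref{eq:opt},
\[
b^{k+1}=(1-\theta_k)b^k+\theta_k\alpha_k^2\lambda^k-(\alpha_k^2-\alpha_{k+1}^2)\lambda^{k+1}.
\]
Since $0\le\alpha_k^2-\alpha_{k+1}^2\le2B\alpha_k^3\le\theta_k\alpha_k^2/2$, induction gives $\|b^k\|\le3C_\lambda\alpha_k^2$. This proves the second claim.

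Put $\Phi_k^+=G(z^{k+1})+h(x^{k+1})$. Weak convexity of $G$ and convexity of $h$ give
\begin{align}
\Phi_{k+1}-\Phi_k&\le\theta_k(\Phi_k^+-\Phi_k)+\tfrac\mu2\theta_k\|z^{k+1}-\bar z^k\|^2,\label{eq:jensen}\\
\Phi_k^+-\Phi_k&\le J_k(\bar z^k,0)+\tfrac\mu2\|z^{k+1}-\bar z^k\|^2-\ip{\lambda^{k+1}}{\bar z^k-\bar x^k}.\notag
\end{align}
Write $e=x^{k+1}-\bar z^k$. Then $\|z^{k+1}-\bar z^k\|^2\le2\|e\|^2+C\alpha_k^2$, and by convexity
\[
\|x^{k+1}-\bar z^{k+1}\|^2\le(1-\theta_k)\|e\|^2+C\theta_k\alpha_k^2 .
\]
Combine these bounds with Lemma~\ref{lem:basic} at $(\bar z^k,0)$ and with $\mu\tau\le\frac18$. We obtain
\[
2\tau(E_{k+1}-E_k)\le-\tfrac12\theta_k\|e\|^2+C\alpha_k^3\le-\tfrac14\theta_kd_k^2+C\alpha_k^3 .
\]
Now choose $C_1$ large enough.
\end{proof}

We next group the iterations into blocks of comparable total step size, as is customary in stochastic approximation \cite{tadic}. Call $\sum\theta_k$ the weight of a set of indices. By \eqref{eq:sched} the total weight is infinite. Split $[k_0,\infty)$ into blocks $I_j=[k_j,k_{j+1})$, each consisting of three consecutive parts of weight between $1$ and $2$. Put
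\[
e_j=E_{k_j},\qquad\delta_j=\alpha_{k_j},\qquad\Delta_j^2=\sum_{k\in I_j}\omega_k .
\]
Since $\beta_{k+1}/\beta_k\le\exp(\theta_k/4)$, we have $c\delta_j\le\alpha_k\le\delta_j$ on $I_j$. Lemma~\ref{lem:descent} therefore gives
\begin{equation}\label{eq:block}
\begin{gathered}
\Delta_j^2\le e_j-e_{j+1}+C_2\delta_j^2,\\
\delta_j^2+\sum_{k\in I_j}\theta_kd_k^2+\max_{k_j\le k\le k_{j+1}}|E_k-e_j|\le C\Delta_j^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:block}
For each $j$ there are $p_j\in\Omega$ with $\|p_j\|\le C$ and $\xi_j\in\partial F(p_j)$ such that
\[
\|\xi_j\|+\max_{k_{j+1}\le k\le k_{j+2}}\|x^k-p_j\|\le C\Delta_j,\qquad|e_j-F(p_j)|\le C\Delta_j^2 .
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_j$. By \eqref{eq:block} there are indices $i$ in the first part of $I_j$ and $i'$ in the third part with $d_i,d_{i'}\le C\Delta$. The weight of $[i,i')$ lies in $[1,6]$. By the Cauchy--Schwarz inequality,
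\[
\sum_{k\in I_j}\|\bar z^{k+1}-\bar z^k\|\le\sum_{k\in I_j}\theta_k(d_k+C\alpha_k)\le C\Delta .
\]
Hence $\|x^{i'}-x^i\|\le C\Delta$. Also, for $k\in I_j$, both $x^{k+1}$ and $z^{k+1}$ lie within $d_k':=d_k+C\Delta$ of $x^i$, and $\sum_{I_j}\theta_k(d_k')^2\le C\Delta^2$.

\emph{The subgradient.} Let $p=\prox_{\tau F}(x^i)$, computed in $V$. Put $R=\|x^i-p\|$ and $\xi=(x^i-p)/\tau\in\partial F(p)$. Since $F\ge0$, both $p$ and $\xi$ are bounded. Write $\xi=P\ell+\nabla h(p)$ with $\ell\in\partial G(p)$. The Hessian component of $\ell$ and the vector $\cA^*\ell$ are bounded, so $\ell$ is bounded. Weak convexity and $\mu\tau\le\frac18$ give
\begin{align}
J_k(p,\ell)&\ge\ip\xi{x^{k+1}-p}-\mu\|z^{k+1}-p\|^2\label{eq:Jp}\\
&\ge\tau^{-1}\big(\tfrac34R^2-Rd_k'-\tfrac14(d_k')^2\big).\notag
\end{align}
The first line holds for all $k$, and the second for $k\in I_j$. On the other hand, summing Lemma~\ref{lem:basic} gives, for $\ell'\in\{0,\ell\}$,
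\begin{equation}\label{eq:sumJ}
2\sum_{i\le k<i'}\alpha_kJ_k(p,\ell')\le R^2-\|x^{i'}-p\|^2+C\delta_j^2\le C(R\Delta+\Delta^2).
\end{equation}
Thus $R^2\le C(R\Delta+\Delta^2)$, so $R\le C\Delta$ and $\|\xi\|\le C\Delta$.

\emph{The next block.} For $k\ge i$, Lemma~\ref{lem:basic} and \eqref{eq:Jp} give
\[
\Psi_{k+1}(p,\ell)\le(1+C\theta_k)\Psi_k(p,\ell)+C\theta_k\Delta^2 .
\]
Since $\Psi_i(p,\ell)\le C\Delta^2$, we get $\|x^k-p\|\le C\Delta$ for $i\le k\le k_{j+2}$.

\emph{The value.} By \eqref{eq:block}, $|\Phi_k-e_j|\le C(d_k^2+\Delta^2)$ on $I_j$. The subgradient inequalities at $p$ give
\[
\Phi_i\ge F(p)+\ip\xi{\bar x^i-p}+\ip\ell{\bar z^i-\bar x^i}-\tfrac\mu2\|\bar z^i-p\|^2\ge F(p)-C\Delta^2 .
\]
So $e_j\ge F(p)-C\Delta^2$. For the reverse bound, note that
\[
\Phi_k^+-F(p)\le J_k(p,0)+\tfrac\mu2\|z^{k+1}-p\|^2 .
\]
Insert this in \eqref{eq:jensen}, sum, and use \eqref{eq:sumJ}:
\[
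\sum_{i\le k<i'}\theta_k(\Phi_k-F(p))\le\Phi_i-\Phi_{i'}+C\Delta^2\le C\Delta^2 .
\]
Replacing $\Phi_k$ by $e_j$ on the left costs at most $C\Delta^2$. Hence $e_j\le F(p)+C\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iv)]
By Lemma~\ref{lem:block},
\begin{equation}\label{eq:res}
\res(u^k)\le C\Delta_j\qquad(k\in I_{j+1}).
\end{equation}

(ii) It follows that
\[
\sum_{k\in I_{j+1}}\alpha_k\res(u^k)^2\le C\Delta_j^2=C\Big(e_j-e_{j+1}+C_1\sum_{k\in I_j}\alpha_k^3\Big).
\]
Sum over the blocks $I_j\subset[K,K')$; the bounded terms $e_j$ telescope. The indices $k\ge k_0$ of $[K,K')$ that remain lie in at most two blocks and contribute at most $C$. So does $k=0$. For $1\le k<k_0$ we have $\alpha_k>\tau$, and hence $\alpha_k\res(u^k)^2\le C\alpha_k^3$.

(iii) We use a level-crossing argument, familiar from inexact subgradient methods \cite{blmp}. The $\Delta_j$ are bounded, so Proposition~\ref{prop:loj} and Lemma~\ref{lem:block} give
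\begin{equation}\label{eq:KL}
\dist(e_j,\Sigma)\le C\Delta_j^{1/\vartheta}.
\end{equation}
Let $\alpha_\infty=\lim\alpha_k$, and suppose $\liminf e_j<t<\limsup e_j$. Then $e_j\le t<e_{j+1}$ for infinitely many $j$. For these $j$, \eqref{eq:block} gives $\Delta_j\le C\delta_j$ and $t-e_j\le C\delta_j^2$. By \eqref{eq:KL}, $\dist(t,\Sigma)\le C\alpha_\infty^{1/\vartheta}$. Since $\Sigma$ is finite,
\[
\limsup e_j-\liminf e_j\le C\alpha_\infty^{1/\vartheta}.
\]
Then \eqref{eq:block} gives $\limsup\Delta_j^2\le C\alpha_\infty^{1/\vartheta}$, and \eqref{eq:res} proves (iii).

(iv) Now $\sum\delta_j\le C\sum\alpha_k^2<\infty$. By the proof of (iii), $\Delta_j\to0$ and $e_j$ converges to a point of $\Sigma$. Subtract this limit from all $e_j$. For large $j$, \eqref{eq:KL} and \eqref{eq:block} give $\max\{|e_j|,|e_{j+1}|\}^\vartheta\le C\Delta_j$. Define
\[
\varphi_j(t)=\int_0^t\frac{ds}{\max\{|s|^\vartheta,\delta_j\}} .
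\]
We claim that, for large $j$,
\begin{equation}\label{eq:len}
c\Delta_j\le\varphi_j(e_j)-\varphi_j(e_{j+1})+C\delta_j .
\end{equation}
If $\Delta_j^2\ge2C_2\delta_j^2$, then $e_j-e_{j+1}\ge\Delta_j^2/2$, and the denominator is at most $C\Delta_j$ on $[e_{j+1},e_j]$. This gives \eqref{eq:len}. Otherwise $\Delta_j\le C\delta_j$, and \eqref{eq:len} follows from $e_{j+1}\le e_j+C_2\delta_j^2$ and $0\le\varphi_j'\le1/\delta_j$.

For $|t|\le1$ we have $|\varphi_j(t)|\le1/(1-\vartheta)$. Since $\delta_j$ is non-increasing, also $|\varphi_{j+1}(t)-\varphi_j(t)|\le\varphi_{j+1}(1)-\varphi_j(1)$. Summing \eqref{eq:len} therefore gives $\sum\Delta_j<\infty$. By Lemma~\ref{lem:block}, the overlapping sets $\{x^k:k_{j+1}\le k\le k_{j+2}\}$ have summable diameters. So $x^k$ converges. The limit is stationary by (iii), and $z^k$ has the same limit by (i).
\end{proof}

\subsection{Proof of the lower bound}
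We rescale the iteration near $u^*$ and identify a limiting differential equation. We then show that this equation has a trapping region away from $u^*$, and that ADMM inherits it.

\subsubsection*{Reductions and local expansion}
Dividing the cost, the penalties and the multipliers by $\rho$, we may take $\rho=1$. If $\cT^*m$ is $8$-periodic, then Steps 1--4 and $\prox_{\tau F}$ preserve $8$-periodicity, by uniqueness of the minimizers. So we may take $n=8$. The steps also preserve symmetry of the matrices $[H]_r$ and $[\hat H]_r$, so we restrict $G$ to symmetric matrices.

We treat (a) and (b) together. Put
\[
\alpha=\lim_k\alpha_k>0,\qquad\gamma_k=\alpha_k/\alpha\downarrow1,\qquad\eps=\alpha/M,\qquad x^*=\cA u^*.
\]
In case (a), $\gamma_k\equiv1$. From now on, constants may depend on the sequence $(\gamma_k)$, but not on $M$ or on $\alpha\le1/(32\mu)$. The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in $\alpha$.

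Let $\Gamma_1$ and $\Gamma_2$ be the rows $0$ and $4$, and let $\Gamma$ be their union. For $r\in\Gamma$, let $a_r$ be the non-zero entry of $[\cH U]_r$. Let $s_r(z)$ be the eigenvalue of smaller modulus of the matrix of $z$ at $r$, and let $n_r$ be the unit vector selecting the $(1,1)$ entry of that matrix.

By \eqref{eq:rows}, on a ball of radius $cM$ about $x^*$ the constraint is inactive and
\[
G=G_0+\sum_{r\in\Gamma}g(|s_r|).
\]
Here $G_0$ is the sum of $g(|\cdot|)$ over simple eigenvalues of order $M$. These eigenvalues have gradients $O(1)$ and Hessians $O(1/M)$. By Proposition~\ref{prop:f}, $\|\nabla^2G_0\|=O(M^{q-2})$.

Fix a small $t>0$, to be chosen in Lemma~\ref{lem:trap}, and put
\[
\lambda^*=\nabla G_0(x^*)+t\sum_{r\in\Gamma}a_rn_r\in\partial G(x^*).
\]
A horizontal shift by four pixels fixes $\cA^*\lambda^*$ and changes the sign of every element of $\ker\cT$. So $\cA^*\lambda^*\perp\ker\cT$, and we can choose $m$ with $\cT^*(\cT u^*-m)=-\cA^*\lambda^*$. Equivalently, $P\lambda^*=-\nabla h(x^*)$. This $m$ depends on $M$ but not on the penalties.

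Define symmetric operators $Q_r$ by $\ip{Q_rZ}Z=-2Z_{r,12}^2/a_r$, where $Z_{r,12}$ is the off-diagonal entry of $Z$ at $r$. For bounded $Z$, perturbation of a simple eigenvalue gives
\begin{equation}\label{eq:s}
\hat s_r:=\frac{s_r(x^*+\alpha Z)}\alpha=\ip{n_r}Z+\frac\eps2\ip{Q_rZ}Z+O(\eps^2),
\end{equation}
and $\nabla s_r(x^*+\alpha Z)=n_r+\eps Q_rZ+O(\eps^2)$. The change in $\nabla G_0$ is $O(\eps M^{q-1})=o(\eps)$; this is where $q<1$ is used. Hence every $y\in\partial G(x^*+\alpha Z)$ has the form
\begin{equation}\label{eq:y}
y-\lambda^*=\eta+\eps K(\eta)Z+o(\eps),\qquad
\eta=\sum_{r\in\Gamma}\eta_rn_r,\quad K(\eta)=\sum_{r\in\Gamma}(ta_r+\eta_r)Q_r,
\end{equation}
where
\begin{equation}\label{eq:eta}
|ta_r+\eta_r|\le1,\qquad ta_r+\eta_r=\sign(\hat s_r)\,g'(\alpha|\hat s_r|)\quad\text{if }\hat s_r\ne0 .
\end{equation}

\subsubsection*{The limiting equation}
A vector $\sum_{\Gamma}\eta_rn_r$ is orthogonal to $V$ exactly when $D_{xx}^*\eta=0$, that is, when $\eta_r$ is constant on each $\Gamma_i$. Let $L$ be this plane. We identify $l\in L$ with $l_1+il_2\in\mathbb C$, where $l_1,l_2$ are its two row values. The conditions $|ta_r+l_r|\le1$ describe the square $L_b=\{|l_1|,|l_2|\le b\}$, with $b=1-2t$.

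Let $\Theta$ be the Hessian of $h$ on $V$, and put
\[
W=\{w\in V:\ \Theta w=0,\ \ip{n_r}w=0\text{ for all }r\in\Gamma\}.
\]
Images in $\ker\cT$ equal $\Re(c_0e^{i\pi j/4})$ on even rows and $\Re(c_1e^{i\pi j/4})$ on odd rows. The conditions on $\Gamma$ say that $c_0=0$. So $W$ is a plane. Its norm is a multiple of $|c_1|$, because a shift by one pixel is an isometry that rotates $c_1$ by $\pi/4$.

On both rows of $\Gamma$, the off-diagonal entry of $w\in W$ is $\Re(\varpi e^{i\pi j/4})$, where $\varpi=(e^{i\pi/4}-1)c_1$. We identify $w$ with the complex number $\sqrt{2+i}\,\varpi$, so that $\|w\|^2=c_W|w|^2$ for a constant $c_W>0$. Since $\sum_{j=0}^71/a(j)=0$ and $\sum_{j=0}^7i^j/a(j)=4+2i$, we find
\begin{equation}\label{eq:Q}
\sum_{r\in\Gamma_1}\ip{Q_rw}w=-2\Re w^2,\qquad\sum_{r\in\Gamma_2}\ip{Q_rw}w=-2\Im w^2 .
\end{equation}
Also $\sum_\Gamma a_r\ip{Q_rw}w=-16|\varpi|^2$. With $t'=8t/\sqrt5$, this gives
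\begin{equation}\label{eq:K}
\ip{K(l)w}w=-2\Re(\bar lw^2)-2t'|w|^2,\qquad\Pi_WK(l)w=-\frac2{c_W}(l\bar w+t'w),
\end{equation}
where $\Pi_W$ is the orthogonal projection onto $W$.

Let $\cM=W\times L_b$, let $\Pi$ be the orthogonal projection onto $W\times L$, and define
\[
\cF(Z,\eta)=\Big(K(\eta)Z,\ -\tfrac12\sum_{r\in\Gamma}\ip{Q_rZ}Z\,n_r\Big).
\]
The limiting equation for $\Xi=(w,l)\in\cM$ is
\begin{equation}\label{eq:ode}
\Xi'\in-\Pi\cF(\Xi)-N_{\cM}(\Xi),
\end{equation}
where $N_\cM$ is the normal cone within $W\times L$. In coordinates,
\[
w'=\frac2{c_W}(l\bar w+t'w),\qquad l'\in-\frac{w^2}8-N_{L_b}(l).
\]
This is a smooth equation reflected at the sides of a square. It has unique locally Lipschitz solutions, and the normal term is no larger than the drift.

\begin{lemma}\label{lem:trap}
For every sufficiently small $t>0$ there are non-empty compact sets $\cK\subset\cM$ and $\mathcal W\subset W\setminus\{0\}$, and numbers $T_0,\varrho>0$, with the following property. Each solution of \eqref{eq:ode} starting in $\cK$ has $w\in\mathcal W$ on $[0,T_0]$. Moreover, on some subinterval of $[T_0/2,T_0]$ of length $\varrho$, the ball in $W\times L$ of radius $\varrho$ about the solution lies in $\cK$.
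\end{lemma}
\begin{proof}
The notation in this proof is local. Put $\ell=-l/b$, $p=c_Ww^2/(16b^2)$ and $\chi=t'/b$, and measure time in units of $T_0=c_W/(2b)$. The equation becomes
\[
p'=2\chi p-2|p|\ell,\qquad\ell'\in p-N_{[-1,1]^2}(\ell).
\]
It is invariant under simultaneous rotation of $p$ and $\ell$ by $\pi/2$. Since $w\mapsto p$ is a smooth double cover away from $0$, it suffices to work with $(p,\ell)$.

Write $p=Re^{i\psi}$ and $\ell=(\xi-i\zeta)e^{i\psi}$. Then $R'=2R(\chi-\xi)$ and $\psi'=2\zeta$. Inside the square,
\[
\xi'=R-2\zeta^2,\qquad\zeta'=2\xi\zeta .
\]
For $\chi=0$ there is a circular orbit $(\xi,\zeta,R)=(0,1,2)$, which touches the sides when $\psi\in\frac\pi2\mathbb Z$. Put $v=(\xi,\zeta-1,R/2-1)/\chi$. We follow, for time $1$, a solution starting with $v=O(1)$ and $\psi=-\pi/4+O(\chi)$.

\emph{One contact.} On this interval the circular orbit meets only the side $\Im\ell=-1$. Reflection at that side adds $i\,d\phi$ to $d\ell$, where
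\[
\phi(s)=\max_{s'\le s}\Big(-1-\Im\ell(0)-\int_0^{s'}\Im p\Big)_+ .
\]
On the circular orbit $\phi=0$. By Gronwall's inequality, our solution stays within $O(\chi)$ of that orbit, meets no other side, and has $\phi=O(\chi)$. Contact is therefore confined to a window $|\psi|\le C\sqrt\chi$. Outside this window, up to errors $O(\chi)$,
\begin{equation}\label{eq:lin}
\frac{dv_1}{d\psi}=v_3-2v_2,\qquad\frac{dv_2}{d\psi}=v_1,\qquad\frac{dv_3}{d\psi}=1-v_1 .
\end{equation}
Inside it, reflection contributes $\sin\psi\,d\phi$ to $d\xi$ and $-\cos\psi\,d\phi$ to $d\zeta$. So $\xi$, $R$ and $\zeta+\phi$ change by $O(\chi^{3/2})$ across the window. If $\zeta_-$ is the value of $\zeta$ on entry, then in the window
\[
-\Im\ell+\phi=\zeta\cos\psi-\xi\sin\psi+\phi=\cos\psi+\zeta_--1+O(\chi^{3/2}).
\]
By the formula for $\phi$, the total push is $(\zeta_--1)_++O(\chi^{3/2})$.

Hence, up to $O(\sqrt\chi)$, the value of $v$ at $\psi=\pi/4$ is given by a map $\mathcal P$ independent of $\chi$: follow \eqref{eq:lin} from $-\pi/4$ to $\pi/4$, and replace $v_2$ by $\min\{v_2,0\}$ at $\psi=0$.

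\emph{An attracting fixed point of $\mathcal P$.} First replace the reset by $v_2\mapsto0$. With $E=v_2+v_3$, system \eqref{eq:lin} gives $dE/d\psi=1$ and $d^2v_2/d\psi^2=E-3v_2$. From just after one reset to just after the next, $(v_1,E)$ undergoes an affine map with matrix
\[
\begin{pmatrix}\cos\kappa&\sin\kappa/\sqrt3\\-\sin\kappa/\sqrt3&(2+\cos\kappa)/3\end{pmatrix},\qquad\kappa=\frac{\sqrt3\,\pi}2 .
\]
Its determinant is $d=(1+2\cos\kappa)/3\in(-\frac13,1)$ and its trace is $2d$. Since $|d|<1$ and $|2d|<1+d$, both eigenvalues lie in the open unit disc. So there is an attracting periodic solution.

Along it, $E$ gains $\pi/2$ between resets and loses $v_2$ at each reset. Thus $v_2=\pi/2>0$ just before a reset, and the two reset rules agree near this solution. It follows that $\mathcal P$ has a fixed point $v^*$ near which it is affine, with the two eigenvalues above and the eigenvalue $0$. In a suitable norm $\|\cdot\|_*$, it is a contraction of a ball $\|v-v^*\|_*\le\varrho_0$.

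\emph{The trapping region.} Take
\[
\cK=\big\{\dist(\psi,\tfrac\pi4+\tfrac\pi2\mathbb Z)\le\chi,\ \|v-v^*\|_*\le\varrho_0\big\},\qquad\mathcal W=\{1\le|p|\le3\}.
\]
For small $\chi$, points of $\cK$ have $\ell$ inside the square. A solution from $\cK$ reaches the next section $\psi\in\frac\pi4+\frac\pi2\mathbb Z$ at time $\pi/4+O(\chi)$. There it satisfies $\|v-v^*\|_*\le\varrho_1$ for a fixed $\varrho_1<\varrho_0$. These arrival points lie in a compact subset of the interior of $\cK$. Since the speed is bounded, a suitable $\varrho$ exists.
\end{proof}

Fix such a $t$, with $t\le1/20$.

\subsubsection*{ADMM follows the limiting equation}
Put $X^k=(x^k-x^*)/\alpha$, $\Lambda^k=\lambda^k-\lambda^*$ and $\Xi^k=(X^k,\Lambda^k)$.

\begin{lemma}\label{lem:track}
There is $C_3$ such that the following holds for every small $\delta>0$ and all $M\ge M_0(\delta)$. Let $\Xi(\cdot)$ solve \eqref{eq:ode} with $\Xi(0)\in\cK$. Suppose $P\lambda^{k'}=-\nabla h(x^{k'})$ and $\|\Xi^{k'}-\Xi(0)\|\le\delta$. Then, over the indices with $0\le(k-k')\eps\le T_0$,
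\[
\max_k\|\Xi^k-\Xi((k-k')\eps)\|\le C_3\delta,\qquad\sum_k\eps\dist(\Xi^k,\cM)=o(1),
\]
uniformly in $k'$ and $\Xi(0)$.
\end{lemma}
\begin{proof}
At step $k$ write $\Xi=(w,l)=\Xi((k-k')\eps)$, and put
\begin{gather*}
Z=(z^{k+1}-x^*)/\alpha,\qquad Y=y^{k+1}-\lambda^*,\qquad\hat D_k=D_k/\alpha,\\
\hat\Psi_k=\|X^k-w\|^2+\gamma_k^2\|\Lambda^k-l\|^2,\qquad A_k^2=\ip{\Theta X^{k+1}}{X^{k+1}} .
\end{gather*}
The relations \eqref{eq:opt} become
\begin{equation}\label{eq:scaled}
\begin{gathered}
X^{k+1}-X^k=\gamma_k(\Lambda^{k+1}-Y),\qquad P\Lambda^{k+1}=-\alpha\Theta X^{k+1},\\
Z=X^{k+1}-\gamma_k(\Lambda^{k+1}-\Lambda^k).
\end{gathered}
\end{equation}
We argue by induction, assuming that $\hat\Psi_k$ is below a small fixed constant.

\emph{A rough bound.} By \eqref{eq:s}, setting the small eigenvalues of $x^*+\alpha w$ to zero moves that point by $O(\alpha\eps)$. Since $l\in L_b$, the function $G$ has a subgradient $\lambda^*+l+O(\eps)$ at the new point. The map $\prox_{\alpha_kG}$ is $2$-Lipschitz, so $Z-w$ and $Y-l$ are $O(\hat\Psi_k^{1/2}+\eps)$. By \eqref{eq:scaled},
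\[
X^{k+1}-w=(I+\alpha_k\Theta)^{-1}\big(X^k-w-\gamma_kP(Y-l)\big).
\]
With $\eta$ as in \eqref{eq:y}, we conclude that
\begin{equation}\label{eq:rough}
\|(Z,\eta)-\Xi\|+\|\Xi^{k+1}-\Xi\|\le C(\hat\Psi_k^{1/2}+\eps).
\end{equation}

\emph{Distance to $\cM$.} By \eqref{eq:rough}, all $\hat s_r$ are small, and within a row the numbers $ta_r+\eta_r$ differ by less than $1$. By \eqref{eq:eta}, no row contains two $\hat s_r$ of opposite signs. The two vectors $\sum_{\Gamma_i}n_r$ have norm $\sqrt8$, and they are orthogonal to $V$ and to each other. Summing \eqref{eq:s} over each row and using \eqref{eq:scaled}, we get
\begin{equation}\label{eq:rowsum}
\Big(\sum_{r\in\Gamma}\hat s_r^2\Big)^{1/2}\le\Big(\sum_{i=1}^2\Big(\sum_{r\in\Gamma_i}\hat s_r\Big)^2\Big)^{1/2}\le\sqrt8\,\hat D_k+C\eps .
\end{equation}
Put $\kappa_k=\hat D_k+A_k+\eps+(\gamma_k-1)$. Then $\ip{n_r}{X^{k+1}}$ and $\Theta X^{k+1}$ are $O(\kappa_k)$, so $\dist(X^{k+1},W)=O(\kappa_k)$. By \eqref{eq:y} and \eqref{eq:scaled}, $\Lambda^{k+1}-\eta$ and $P\eta$ are $O(\kappa_k)$. So $\eta$ is within $O(\kappa_k)$ of $L$, and by \eqref{eq:eta} also of $L_b$. Therefore
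\begin{equation}\label{eq:near}
\dist(\Xi^{k+1},\cM)+\|\Xi^{k+1}-(Z,\eta)\|\le C\kappa_k .
\end{equation}

\emph{The energy estimate.} Apply Lemma~\ref{lem:basic} at $(x^*+\alpha w,\lambda^*+l)$ and divide by $\alpha^2$:
\begin{equation}\label{eq:energy}
\|X^{k+1}-w\|^2+\gamma_{k+1}^2\|\Lambda^{k+1}-l\|^2+\hat D_k^2+2\alpha_kA_k^2+2\gamma_k\ip{Y-l}{Z-w}\le\hat\Psi_k .
\end{equation}
By \eqref{eq:s} and \eqref{eq:y},
\[
\ip{Y-l}{Z-w}=\sum_{r\in\Gamma}(\eta_r-l_r)\hat s_r+\eps\ip{\cF(Z,\eta)}{(Z,\eta)-\Xi}+o(\eps).
\]
Since $|ta_r+l_r|\le1$, \eqref{eq:eta} gives
\[
(\eta_r-l_r)\hat s_r\ge\big(g'(\alpha|\hat s_r|)-1\big)|\hat s_r|\ge-\mu\alpha\hat s_r^2 .
\]
Using \eqref{eq:rough}, \eqref{eq:rowsum}, \eqref{eq:near} and $16\mu\alpha_k\le\frac12$, we obtain
\[
2\gamma_k\ip{Y-l}{Z-w}\ge-\tfrac12\hat D_k^2+2\eps\ip{\cF(\Xi)}{\Xi^{k+1}-\Xi}-C\eps(\hat\Psi_k+\kappa_k)-o(\eps).
\]

Now advance $(w,l)$ along \eqref{eq:ode} for time $\eps$. The sum of the first two terms of \eqref{eq:energy} becomes $\hat\Psi_{k+1}$. It increases by at most
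\[
2\eps\ip{\cF(\Xi)}{\Xi^{k+1}-\Xi}+C\eps\kappa_k .
\]
Indeed, by \eqref{eq:near}, omitting $\Pi$ costs $C\eps\kappa_k$, and the normal term contributes at most $C\eps\kappa_k$. The terms containing $\cF$ cancel. Young's inequality gives $C\eps\hat D_k\le\hat D_k^2/4+o(\eps)$ and $C\eps A_k\le\alpha A_k^2+O(\eps/M)$. Hence
\[
\hat\Psi_{k+1}+\tfrac14\hat D_k^2+\alpha A_k^2\le(1+C\eps)\hat\Psi_k+C\eps(\gamma_k-1)+o(\eps).
\]

There are at most $T_0/\eps$ steps. Since $\gamma_k\downarrow1$, the sum of $\eps(\gamma_k-1)$ over them is $o(1)$, uniformly in $k'$. Gronwall's inequality gives $\hat\Psi_k\le C\delta^2+o(1)$. This closes the induction and proves the first claim. Summing also gives $\sum(\hat D_k^2+\alpha A_k^2)\le C$. By the Cauchy--Schwarz inequality,
\[
\sum\eps\kappa_k\le C(\eps^{1/2}+M^{-1/2})+o(1),
\]
and \eqref{eq:near} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
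Take $\delta$ small, with $(C_3+1)\delta<\varrho$, and then take $M$ large. Choose $(w,l)\in\cK$ and start from
\[
x^0=x^*+\alpha w,\qquad\lambda^0=\lambda^*+l .
\]
Then $u^0\in S$ and $P\lambda^0=-\nabla h(x^0)$. These points stay bounded as $\alpha$ varies.

Apply Lemma~\ref{lem:track}. By its second claim, the time interval of length $\varrho$ from Lemma~\ref{lem:trap} contains an index $k>0$ with $\dist(\Xi^k,\cM)\le\delta$. The nearest point of $\cM$ is within $(C_3+1)\delta$ of the solution, so it belongs to $\cK$. Lemma~\ref{lem:track} can therefore be applied again from $k$. By induction, every $X^k$ lies within $C_3\delta$ of $\mathcal W$.

It remains to bound the residual. Suppose that $Z\in V$ is within $(C_3+1)\delta$ of some $w\in\mathcal W$, and that some $\xi\in\partial F(x^*+\alpha Z)$ has $\|\xi\|\le\delta\eps$. By \eqref{eq:y},
\[
\xi=\alpha\Theta Z+P\eta+\eps PK(\eta)Z+o(\eps).
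\]
Call a quantity small if it is $O(\delta)+o(1)$. Then $P\eta$ is small, so $\eta-l$ is small for some $l\in L$. Projection onto $W$ annihilates the first two terms on the right, so $\Pi_WK(l)w$ is small. Since $\mathcal W$ is compact and avoids $0$, \eqref{eq:K} shows that $|l|-t'$ is small.

As $2t+t'<\frac13$, it follows that $|ta_r+\eta_r|<\frac12$ on $\Gamma$. The $\hat s_r$ are small, so \eqref{eq:eta} forces $\hat s_r=0$ on $\Gamma$. Sum \eqref{eq:s} over each row. The linear terms vanish because $Z\in V$, and \eqref{eq:Q} shows that $w^2$ is small. For $\delta$ small and $M$ large, this contradicts $w\in\mathcal W$.

Thus every pair $p,\xi$ with $\xi\in\partial F(p)$ satisfies $\|x^k-p\|>\delta\alpha$ or $\|\xi\|>\delta\alpha/M$. With $\delta$ and $M$ now fixed, $\res(u^k)\ge c\alpha$ for all $k$, which proves (b). When $\gamma_k\equiv1$, the choices of $\delta$, $M$ and $m$ do not depend on $\alpha=1/\beta$, which proves (a).
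\end{proof}

\end{document}
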